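\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\al}{al}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Wirtinger Flow for Quadratic Systems with\\ General High-Rank Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $x\in\CC^n$ from the values $y_i=x^*A_ix$, $i=1,\dots,m$. Huang, Gupta and Dokmani\'c proved that spectrally initialized Wirtinger flow succeeds with $m\ge Cn$ when the $A_i$ are rotation-invariant and sub-Gaussian, and left general high-rank matrices open. We remove both assumptions. The $A_i$ may be drawn from any isotropic distribution with $\|A_i\|_F=O(n)$ and $\|A_i\|=O(n^{1-\gamma})$, for any fixed $\gamma>0$. With high probability, one draw of $m\ge Cn$ such matrices lets the same algorithm recover all but an $\exp(-n^c)$ fraction of signals, with a constant step size and a dimension-free linear rate. The model includes matrices with only $n^{2\gamma}$ nonzero entries, for which restricted isometry and the usual regularity condition both fail. An exceptional set of signals is unavoidable. The proof treats each iterate as a Lipschitz function of the signal and shows that it inherits the concentration properties of a Gaussian vector.
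\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uadratic} measurements of an unknown vector $x\in\CC^n$,
\begin{equation}\label{eq:model}
y_i=x^*A_ix,\qquad i=1,\dots,m,
\end{equation}
occur in phase retrieval, distance geometry, power system state estimation and quantum tomography. In phase retrieval each $A_i$ has rank one. In the other problems the rank is larger, and the matrices are usually sparse or algebraically structured.

Huang, Gupta and Dokmani\'c \cite[Theorem 1]{HGD} showed that Wirtinger flow (WF) with a spectral initializer converges linearly to $x$ once $m\ge Cn$. They assume that the $2n^2$ real coordinates of $A_i$ form a sub-Gaussian vector whose law is invariant under all rotations of $\RR^{2n^2}$. No sparse or discrete ensemble has this invariance, and their conclusion names general high-rank matrices as an open direction.

We prove that the algorithm needs no invariance, no independence between entries, and no sub-Gaussian marginals. It suffices that the entries be orthonormal random variables, that $\|A_i\|_F=O(n)$, and that $\|A_i\|$ be smaller than $n$ by some power of $n$. The sample size remains $O(n)$, and relative accuracy $\delta$ is reached in $O(\log(1/\delta))$ iterations. The guarantee covers all signals outside a set of measure $\exp(-n^c)$. For rotation-invariant matrices it implies recovery of each fixed signal.

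\subsection{Prior art}
WF is due to Cand\`es, Li and Soltanolkotabi \cite{CLS}, and the spectral initializer goes back to \cite{NJS}. For full-rank matrices, most analyses rest on the restricted isometry property (RIP), which sub-Gaussian ensembles satisfy with $m=O(n)$ \cite{CP}. RIP gives linear convergence \cite{Tu} and rules out spurious local minima \cite{BNS}. Later work treats the complex landscape \cite{TDN}, structured signals \cite{CNL} and the dependence on the rank of the unknown \cite{LH,WCXY}, in each case for Gaussian measurements. Convex methods tolerate heavier tails, for example when the entries are independent with bounded fourth moments \cite{KKRT}.

Known bounds for structured matrices carry extra factors. Suppose that $A_i/n$ is sampled from an orthonormal basis whose elements have norm at most $n^{-\gamma}$. Gross \cite[Theorem 4]{Gross} recovers any fixed signal by convex programming from $O(n^{2-2\gamma}\log n)$ samples. He also proves an $O(n\log^2n)$ bound for signals of bounded coherence, and shows that worst-case signals need order $n\log n$ Pauli measurements. Liu \cite{Liu} proved RIP for $O(n\log^6n)$ Pauli measurements, and gradient methods for this ensemble are studied in \cite{Qin}. To our knowledge, no $O(n)$ guarantee for an efficient algorithm was known under second-moment and norm assumptions alone.

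Several of our ideas have precedents. Ma, Wang, Chi and Chen \cite{MWCC} used leave-one-out sequences to show that gradient descent stays in a well-conditioned region. We use such sequences for one term. Trading randomness of the measurements for randomness of the signal is familiar in linear regression \cite{DSL}. We avoid logarithms by means of the matrix inequalities of \cite{BBvH,BvH}, and our Lemma \ref{lem:compare} follows the interpolation approach to trace moments in \cite{BBvH,Tropp18}. What is new is the control of the whole trajectory through its derivative with respect to the signal, and the logarithm-free estimate \eqref{eq:S3} on which this control rests.

\subsection{Paper outline}
Section \ref{sec:form} gives the model, the algorithm and the basic concentration estimate. Section \ref{sec:conv} proves the main theorem from four lemmas. Section \ref{sec:ex} gives examples and limitations. The lemmas are proved in the Appendix.

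\section{Problem formulation}\label{sec:form}
\subsection{High-rank isotropic measurement model}
Fix $K\ge1$ and $0<\gamma\le\frac12$. The $A_i$ are independent copies of a random matrix $A\in\CC^{n\times n}$ such that
\begin{gather}
\big|\,\E|\tr(AX)|^2-\|X\|_F^2\,\big|\le n^{-2}\|X\|_F^2\quad\text{for all }X\in\CC^{n\times n},\label{eq:M1}\\
\|A\|_F\le Kn,\qquad \|A\|\le R:=Kn^{1-\gamma}\quad\text{almost surely}.\label{eq:M2}
\end{gather}
Here $\|\cdot\|$ is the Euclidean or spectral norm. Condition \eqref{eq:M1} is isotropy, with a tolerance that lets us truncate unbounded ensembles. It forces $\E\|A\|_F^2\approx n^2$, so \eqref{eq:M2} asks, roughly, for a stable rank $\|A\|_F^2/\|A\|^2$ of order at least $n^{2\gamma}$.

As in \cite{HGD}, the loss is $f(z)=\frac1m\sum_i|r_i|^2$ with $r_i=z^*A_iz-y_i$, and the WF update is
\begin{equation}\label{eq:WF}
z^{(t+1)}=z^{(t)}-\frac{\eta}{\ell^2}\nabla f(z^{(t)}),\qquad
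\nabla f(z)=\frac1m\sum_{i=1}^m\big(\bar r_iA_iz+r_iA_i^*z\big).
\end{equation}
The number $\ell=(\frac1m\sum_i|y_i|^2)^{1/4}$ estimates $\|x\|$. The error is $\dist(z,x)=\min_{|c|=1}\|cz-x\|$. When $x^*z\ne0$ it equals $\|\al(z)-x\|$, where $\al(z)=z\,\overline{x^*z}/|x^*z|$ is the \emph{aligned} version of $z$.

We fix $\eta\in(0,\frac12)$ and a target rate $\bar q$ with
\[
q:=\max\{|1-2\eta|,|1-4\eta|\}<\bar q<1 .
\]
The letter $C$ denotes constants that depend only on $K,\gamma,\eta,\bar q$. The proofs use a parameter $\eps>0$, chosen small in terms of these constants, and take $n$ large in terms of $\eps$. We identify $\CC^n$ with $\RR^d$, $d=2n$, with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Thus $uv^T$ is a real $d\times d$ matrix, while $uv^*$ is a complex $n\times n$ matrix. Scaling $x$ scales all iterates, so success depends only on the direction of $x$. We may therefore take $x\sim N(0,I_d/d)$, independent of the $A_i$. We write $x',x''$ for independent copies of $x$.

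\subsection{Spectral initialization}
The initializer is $z^{(0)}=\ell v_0$, where $v_0$ is a leading unit right singular vector of $S=\frac1m\sum_i\bar y_iA_i$. Both $S-xx^*$ and the random part of $\nabla f$ are described by the real $4$-linear form
\[
\Delta(u,v,u',v')=\operatorname{Re}\Big[\frac1m\sum_{i=1}^m\overline{u^*A_iv}\;u'^*A_iv'-(u'^*u)(v^*v')\Big].
\]
Placing vectors $u,v$ in two of the four slots, and ordering the other two slots, gives a $d\times d$ matrix $\cB(u,v)$. We call each of these $24$ bilinear maps $\cB$ a \emph{slice}. It is \emph{parallel} if the filled slots are $\{1,2\}$ or $\{3,4\}$, and \emph{crossed} otherwise. We extend it linearly to $d\times d$ matrices by $\cB(uv^T)=\cB(u,v)$, and put
\[
[u,v]=\max_{\cB}\|\cB(u,v)\|,\qquad \Lambda=n^{1-\gamma/2}.
\]
In particular $\|S-xx^*\|\le[x,x]$. The next lemma says that slices are small at random vectors, although they may be polynomially large at other vectors.

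\begin{lemma}\label{lem:static}
Let $m\ge n$ and let $n$ be large. With probability at least $1-1/n$, for every crossed slice $\cB$ and all $Y,u,v$,
\begin{gather}
\|\cB(Y)\|\le Cn\|Y\|,\qquad \|\cB(Y)\|_F\le\Lambda\|Y\|_F,\qquad\|\cB(I)\|\le\Lambda,\label{eq:S1}\\
\frac1m\sum_i|u^*A_iv|\le C\|u\|\|v\|,\label{eq:S2}\\
\E_{x,x'}[x,x']^2\le C\max\{n/m,\,1/\log n\}.\label{eq:S3}
\end{gather}
\end{lemma}

We record two consequences. Taking $Y$ of rank one in \eqref{eq:S1} shows that $|\Delta|\le\Lambda$ on unit vectors. Hence
\begin{equation}\label{eq:crude}
[u,v]\le\Lambda\|u\|\|v\|,\qquad \frac1m\sum_i|u^*A_iv|^2\le2\Lambda\|u\|^2\|v\|^2 .
\end{equation}
Now suppose that $\|v\|\le3$ and $[v,v]\le1$. Then $\frac1m\sum_i|w^*A_iv|^2=\|w\|^2\|v\|^2+\Delta(w,v,w,v)\le10\|w\|^2$, and likewise for $v^*A_iw$. By Cauchy--Schwarz and \eqref{eq:crude}, $[v,w]\le C\sqrt\Lambda\|w\|$ for all $w$. So if $u$ and $v$ both satisfy these two conditions, then
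\begin{equation}\label{eq:lip}
\big|[u',v']-[u,v]\big|\le C\sqrt\Lambda\,\delta\quad\text{whenever }\|u'-u\|,\|v'-v\|\le\delta\le\Lambda^{-1/2}.
\end{equation}

\section{Convergence analysis}\label{sec:conv}
We treat the power iteration for $v_0$ and the WF iteration together. Put $\mu=\Delta(x,x,x,x)$, so that $\ell^4=\|x\|^4+\mu$. Each of the three vectors
\[
Sz=(x^*z)x+\nu,\qquad S^*z=(x^*z)x+\nu,\qquad \nabla f(z)=2\|z\|^2z-2(x^*z)x+\nu
\]
has its own noise term $\nu=\nu(x,z)$. In the three cases, $\langle w,\nu\rangle$ equals
\[
\Delta(x,x,w,z),\qquad\Delta(x,x,z,w),\qquad
\Delta(z,z,w,z)+\Delta(z,z,z,w)-\Delta(x,x,w,z)-\Delta(x,x,z,w).
\]
The partial derivatives of $\nu$ are therefore signed sums of boundedly many slices $\cB(u,v)$ with $u,v\in\{x,z\}$. Write $h=z-x$ and
\[
\theta(x,z)=\max\{[x,x],[x,z],[z,z]\}.
\]
For $\|x\|,\|z\|\le3$ we obtain
\begin{equation}\label{eq:noise}
\|\partial_x\nu\|+\|\partial_z\nu\|\le C\theta(x,z),\qquad |\mu|+\|\nabla\mu\|\le C[x,x],\qquad
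\|\nu\|\le\begin{cases}C[x,x]&\text{for }S,S^*,\\ C\theta(x,z)\|h\|&\text{for }\nabla f.\end{cases}
\end{equation}
The last bound uses $\Delta(z,z,\cdot,\cdot)-\Delta(x,x,\cdot,\cdot)=\Delta(h,z,\cdot,\cdot)+\Delta(x,h,\cdot,\cdot)$. If $\|x\|,\|z\|\le2$, $\theta(x,z)\le\sqrt\eps$ and $\|z'-z\|\le\eps\Lambda^{-1/2}$, then \eqref{eq:lip} and \eqref{eq:noise}, applied along the segment from $z$ to $z'$, give
\begin{equation}\label{eq:shadow}
\theta(x,z')\le2\sqrt\eps,\qquad\|\nu(x,z')-\nu(x,z)\|\le C\sqrt\eps\,\|z'-z\|.
\end{equation}

A \emph{power step} maps $z$ to $\ell\al(w)/\|w\|$, where $w=Sz$ or $w=S^*z$. A \emph{gradient step} maps $z$ to $\al(z-\eta\ell^{-2}\nabla f(z))$. In both cases the new point is $x+G(x,h,\nu,\mu)$ for an explicit function $G$ that does not involve the $A_i$.

\begin{lemma}\label{lem:step}
Let $\omega=|\|x\|-1|+\|h\|+\|\nu\|+|\mu|$ be below a small absolute constant. Then $G$ is smooth and has the following properties.
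\begin{enumerate}
\item $G(x,0,0,0)=0$. For a gradient step, also $G(x,0,0,\mu)=0$.
\item $\|\partial_hG\|\le q+C\omega$, $\ \|\partial_xG\|\le C\omega$, and $\|\partial_\nu G\|+\|\partial_\mu G\|\le C$.
\item $G=ah+b\nu+c_1x+c_2h+c_3\nu$ with complex scalars $|c_j|\le C\omega$. Here $(a,b)=(0,1)$ for a power step and $(a,b)=(1-2\eta,-\eta)$ for a gradient step.
\end{enumerate}
\end{lemma}

\subsection{Establishing convergence along the trajectory}
By Lemma \ref{lem:step} and \eqref{eq:noise}, a gradient step near $x$ contracts the error whenever $\theta(x,z)$ is small. The difficulty is that \eqref{eq:S3} concerns vectors independent of the $A_i$, and the iterates are not independent of them. They are, however, functions of $x$. The following consequence of the Maurey--Pisier inequality transfers \eqref{eq:S3} to such functions. We write $\D F$ for the Jacobian in $x$, and $\|Z\|_{L^r}=(\E\|Z\|^r)^{1/r}$.

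\begin{lemma}\label{lem:bilinear}
Let $\cB$ be a fixed matrix-valued bilinear map, and let $F,H:\RR^d\to\RR^d$ be odd and Lipschitz. Then
\[
\E\big\|\cB(F(x),H(x))-\E\cB(F(x),H(x))\big\|\le\frac{\pi^2}2\,\|\D F\|_{L^2}\,\|\D H\|_{L^2}\,\|\cB(x,x')\|_{L^2}.
\]
\end{lemma}

We apply it to a \emph{reference sequence}, which is used only in the analysis. Start from $z_0=x$. Take $T_0=2\lceil\log n\rceil$ power steps, alternately with $S$ and $S^*$, and then gradient steps up to time $T=T_0+\lceil\log n/\log(1/\bar q)\rceil$. If a step is undefined, set all later terms to zero.

\begin{lemma}\label{lem:traj}
Let $\eps$ be small, $n$ large and $m\ge\eps^{-4}n$. With probability at least $1-n^{-\gamma/10}$, the matrices satisfy \eqref{eq:S1}--\eqref{eq:S3} and have the following property. With probability at least $1-\exp(-n^{\gamma/10})$ over $x$,
\[
|\|x\|-1|\le\eps,\qquad[x,x]\le\eps,\qquad
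\|z_s-x\|\le C\eps\ \text{ and }\ \theta(x,z_s)\le\sqrt\eps\quad(0\le s\le T).
\]
\end{lemma}

This lemma carries most of the proof of our main result.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $\gamma\in(0,\frac12]$, $\eta\in(0,\frac12)$ and $\max\{|1-2\eta|,|1-4\eta|\}<\bar q<1$. There is a constant $C=C(K,\gamma,\eta,\bar q)$ such that the following holds for every distribution satisfying \eqref{eq:M1}--\eqref{eq:M2} and every $m\ge Cn$.

With probability at least $1-Cn^{-\gamma/10}$ over $A_1,\dots,A_m$, there is a subset $\mathcal X$ of the unit sphere of $\CC^n$, of normalized measure at least $1-\exp(-n^{\gamma/10})$, such that for every nonzero $x$ with $x/\|x\|\in\mathcal X$:
\begin{enumerate}
\item the spectral initializer satisfies $\dist(z^{(0)},x)\le\frac1{10}\|x\|$;
\item the WF iterates \eqref{eq:WF} satisfy $\dist(z^{(t)},x)\le\bar q^{\,t}\dist(z^{(0)},x)$ for all $t\ge0$.
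\end{enumerate}
\end{theorem}

\begin{proof}
For bounded $n$ the claim is vacuous if $C$ is large. So it suffices to prove both parts for matrices and a signal as in Lemma \ref{lem:traj}. Write $\bar z_t=\al(z^{(t)})$.

\textbf{Part 1: the initializer.}
Since $\|S-xx^*\|\le\eps$, the first singular value of $S$ is at least $1-3\eps$, the second is at most $\eps$, and $|x^*v_0|\ge\frac12$. The vector $z_{T_0}$ is the aligned multiple of $(S^*S)^{T_0/2}x$ of norm $\ell$. Therefore $\|\bar z_0-z_{T_0}\|\le C(2\eps)^{T_0}\le1/n$, and $\|\bar z_0-x\|\le C\eps\le\frac1{10}\|x\|$.

\textbf{Part 2: linear convergence.}
The update \eqref{eq:WF} commutes with multiplication by a phase, so $\bar z_{t+1}$ is obtained from $\bar z_t$ by a gradient step. Suppose that $t<T-T_0$ and $\|\bar z_t-z_{T_0+t}\|\le1/n$. By \eqref{eq:shadow} and Lemma \ref{lem:step}, one step multiplies this distance by at most $q+C\sqrt\eps\le\bar q$. The distance thus stays below $1/n$, and \eqref{eq:shadow} gives $\theta(x,\bar z_t)\le2\sqrt\eps$ for all $t\le T-T_0$.

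Whenever $\theta(x,\bar z_t)\le2\sqrt\eps$ and $\|\bar z_t-x\|\le C\eps$, Lemma \ref{lem:step} and \eqref{eq:noise} give
\begin{equation}\label{eq:contract}
\|\bar z_{t+1}-x\|\le(q+C\sqrt\eps)\|\bar z_t-x\|\le\bar q\,\|\bar z_t-x\|.
\end{equation}
Hence the error is below $1/n$ at time $T-T_0$. From then on, \eqref{eq:shadow} with $z=x$ supplies the bound on $\theta$, and \eqref{eq:contract} holds for all $t$ by induction.
\end{proof}

\subsection{The step size and the regularity condition}
The interval $0<\eta<\frac12$ is the whole range in which the noise-free iteration contracts near $x$. The choice $\eta=\frac13$ allows any rate $\bar q>\frac13$. The step used in the experiments of \cite{HGD} corresponds to $\eta=\frac15$ in our normalization.

The proof in \cite{HGD} goes through the regularity condition of \cite{CLS}, which permits steps up to $2/\beta$. For a unit signal, that condition implies $\|\nabla f(z)\|\le\beta\dist(z,x)$ on a ball of radius $\rho$, and hence $f(x\pm h)\le\beta\rho^2$ for $\|h\|=\rho$. On the other hand, the parallelogram law gives $f(x+h)+f(x-h)\ge\frac2m|h^*A_1h|^2$, and some such $h$ has $|h^*A_1h|\ge\rho^2\|A_1\|/2$. Therefore
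\[
\beta\ge\frac{\rho^2\|A_1\|^2}{4m}.
\]
If $m=O(n)$ and $\|A_1\|\asymp n^{1-\gamma}$ with $\gamma<\frac12$, the condition fails with dimension-free constants for every signal. The matrix $hh^*$ shows that RIP fails as well.

\section{Examples and limitations}\label{sec:ex}
\subsection{Sparse matrices}
Pick $r$ distinct rows and $r$ distinct columns uniformly at random and match them at random. Put independent signs times $n/\sqrt r$ in the $r$ matched positions. This ensemble is isotropic, with $\|A\|_F=n$ and $\|A\|=n/\sqrt r$. Theorem \ref{thm:main} applies with $r=\lceil n^{2\gamma}\rceil$, for any $\gamma\in(0,\frac12]$. With $m=O(n)$, one iteration then costs $O(n^{1+2\gamma})$ operations, against order $n^3$ in the model of \cite{HGD}.

\subsection{Orthonormal bases}
Let $A/n$ be uniform on any orthonormal basis of $\CC^{n\times n}$ whose elements have norm $O(n^{-\gamma})$. Then \eqref{eq:M1}--\eqref{eq:M2} hold. Pauli matrices and time--frequency shifts have $\gamma=\frac12$. Bases of scaled unitary $r\times r$ blocks, with $r=n^{2\gamma}$, give smaller values of $\gamma$.

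\subsection{Rotation-invariant sub-Gaussian matrices}
Divide the matrices of \cite{HGD} by $\sqrt2$. They become isotropic, and a net argument gives $\|A\|\le K\sqrt n$ with probability at least $1-e^{-n}$. Setting $A=0$ otherwise yields \eqref{eq:M1}--\eqref{eq:M2} with $\gamma=\frac12$ for large $n$. The law is invariant under unitary conjugation, so all signals have the same probability of success. Theorem \ref{thm:main} therefore gives linear convergence for each fixed signal, with probability at least $1-Cn^{-1/20}-me^{-n}$. This probability is weaker than the exponential bound that \cite{HGD} obtains for its model.

\subsection{What cannot be removed}
The order $m\asymp n$ is optimal by dimension counting. The exceptional set of signals is necessary: for the sparse ensemble and the first coordinate vector, all measurements vanish with probability at least $1-mr/n^2$. Some bound on $\|A\|$ beyond $O(n)$ is also necessary. For $r=1$ and $m=O(n)$, with high probability a constant fraction of the coordinates of $x$ enter no measurement.

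\section{Conclusion}
Spectrally initialized WF recovers almost every signal from $O(n)$ quadratic measurements, at a dimension-free rate, for every ensemble satisfying \eqref{eq:M1}--\eqref{eq:M2}. We have not optimized the constant, which deteriorates as $\gamma\to0$. It remains open whether polylogarithmic stable rank suffices. Anisotropic and deterministic families, such as those arising in distance geometry, are also not covered.

\appendices
\section{Proofs for the high-rank isotropic model}
\subsection{Tools}
Let $Z=\sum_iZ_i$ be a sum of independent random matrices with at most $N$ rows and columns and with $\|Z_i\|\le R_0$. If the $Z_i$ are positive semidefinite and $\|\E Z\|\le\mu_0$, the matrix Chernoff bound \cite{Tropp12} gives
\begin{equation}\label{eq:chernoff}
\Pr(\|Z\|\ge s)\le N(e\mu_0/s)^{s/R_0}\qquad(s\ge e\mu_0).
\end{equation}
If the $Z_i$ are centered, put $\sigma(Z)^2=\max\{\|\E ZZ^*\|,\|\E Z^*Z\|\}$ and $v(Z)^2=\sup_{\|Y\|_F=1}\E|\tr(Y^*Z)|^2$. For $t\ge\log 2N$, each of the bounds
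\begin{align}
\|Z\|&\le C\big(\sigma(Z)\sqrt t+R_0t\big),\label{eq:bern}\\
\|Z\|&\le C\big(\sigma(Z)+t^2(v(Z)+R_0)\big)\label{eq:free}
\end{align}
holds with probability at least $1-4Ne^{-t}$. The first is the matrix Bernstein inequality \cite{Tropp12}. The second follows by Young's inequality from \cite[Section 2.3.2]{BvH}, applied to the Hermitian dilation. That result bounds $\|Z\|$ by
\[
2\sigma+C\big(\sqrt{v\sigma}\,\log^{3/4}(2N)+v\sqrt t+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big).
\]
For centered Gaussian $Z$, both \eqref{eq:bern} and \eqref{eq:free} hold with $R_0=0$ \cite{Tropp12,BBvH}.

Let $F$ take values in a finite-dimensional normed space and be locally Lipschitz with a polynomially bounded derivative. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that, for $r\ge1$,
\begin{equation}\label{eq:MP}
\|F(x)-\E F(x)\|_{L^r}\le\tfrac\pi2\|\D F(x)x'\|_{L^r}.
\end{equation}
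For scalar $\phi$ we use the Poincar\'e inequality $\operatorname{Var}\phi(x)\le\E\|\nabla\phi\|^2/d$. If $\phi$ is $L$-Lipschitz, we use $\Pr(\phi>\E\phi+s)\le e^{-ds^2/(2L^2)}$ \cite{BLM}. We also need the following comparison.

\begin{lemma}\label{lem:compare}
Let $X_0,X_1$ be centered, circularly symmetric complex Gaussian $d\times d$ matrices with $\sigma(X_0),\sigma(X_1)\le\sigma$. Suppose that $\cE(Y)=\E X_1YX_1^*-\E X_0YX_0^*$ satisfies $\|\cE(Y)\|_F\le\lambda\sigma^2\|Y\|_F$ for all $Y$, where $0<\lambda<1$. Then, for integers $p\ge2$,
\[
\|X_1\|_{L^{2p}}^2\le d^{1/p}\Big[\|X_0\|_{L^{2p}}^2+4\sigma^2\Big(1+\frac p{\log(1/\lambda)}\Big)\Big].
\]
\end{lemma}
\begin{proof}
Take $X_0,X_1$ independent. Let $X=\sqrt sX_1+\sqrt{1-s}X_0$ and $\phi(s)=\E\tr(XX^*)^p$. Gaussian integration by parts pairs one factor $X$ with one factor $X^*$, so
\[
\phi'(s)=p\sum_{j+k=p-1}\E\tr\big[(XX^*)^j\,\cE\big((X^*X)^k\big)\big].
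\]
The map $\cE$ is a difference of two completely positive maps, and has norm at most $2\sigma^2$ on the Schatten classes $S_1$ and $S_\infty$. Interpolating with the bound on $S_2$, its norm on $S_{(p-1)/k}$ is at most $2\sigma^2\lambda^{2\min(j,k)/(p-1)}$. By H\"older's inequality, each trace is at most this number times $\tr(XX^*)^{p-1}$. These numbers sum to at most $4\sigma^2(1+p/\log(1/\lambda))$, and $\E\tr(XX^*)^{p-1}\le d^{1/p}\phi^{1-1/p}$. Integrating the resulting bound on $(\phi^{1/p})'$ over $[0,1]$ proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:static}}
\paragraph{Reductions}
Let $p=\lceil\log n\rceil$. By the Markov and Jensen inequalities, it suffices to bound the relevant operator norms and suprema in $L^{2p}$, with respect to all the randomness. Each is a convex function of a sample average. A sample larger than $n\log n$ can be cut into blocks of sizes between $\frac13n\log n$ and $n\log n$. We may therefore assume $n\le m\le n\log n$.

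By \eqref{eq:M1}, the tensor $\E\Delta$ has Frobenius norm $O(1/n)$, so we may replace $\Delta$ by $\Delta-\E\Delta$. The real and imaginary parts of $u^*Av$ each have the form $u^TBv$ with $B\in\RR^{d\times d}$. The form $\Delta-\E\Delta$ is the sum of the two corresponding centered averages of $(u^TB_iv)(u'^TB_iv')$, and we treat each separately. For $U\in\{B,B^T\}$,
\[
\|U\|\le R,\qquad\|U\|_F^2\le2K^2n^2,\qquad\E\langle U,Y\rangle^2\le4\|Y\|_F^2,\qquad\|\E UU^T\|\le4d.
\]
Up to transposition, the crossed slices are now
\[
\cQ(Y)=\frac1m\sum_iU_iYV_i^T-\E\,UYV^T,\qquad U,V\in\{B,B^T\}.
\]

We apply the tail bounds with $t=\log^4n$, and call an event \emph{typical} if it fails with probability at most $\exp(-\log^3n)$. All quantities are bounded by polynomials in $n$ and in the norms of the Gaussian vectors. Complements of typical events thus contribute $O(n^{-10})$ to $L^{2p}$ norms. The notation $\tO$ hides powers of $\log n$, and $\delta_1,\dots,\delta_m$ are independent signs.

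\paragraph{Proof of \eqref{eq:S1} and \eqref{eq:S2}}
By \eqref{eq:chernoff}, typically
\begin{equation}\label{eq:UU}
\Big\|\sum_iU_iU_i^T\Big\|\le Cmn .
\end{equation}
Cauchy--Schwarz then gives $\|\cQ(Y)\|\le Cn\|Y\|$. The matrices $U\otimes V$ and $UV^T$ have norm at most $R^2$ and variance parameter at most $CR^2n$. By \eqref{eq:bern}, both $\|\cQ(I)\|$ and the norm of $\cQ$ with respect to $\|\cdot\|_F$ are typically $\tO(n^{1-\gamma})$. This proves \eqref{eq:S1}.

By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the supremum of $\frac1m\sum_i|u^TB_iv|$ over unit vectors has $L^{2p}$ norm at most $2+\frac Cm\|\sum_i\delta_iB_i\|_{L^{2p}}$. The last sum has $\sigma^2\le Cmn$, $v^2\le4m$ and $R_0=R$. By \eqref{eq:free}, its norm is typically at most $C\sqrt{mn}$. This proves \eqref{eq:S2}.

\paragraph{Proof of \eqref{eq:S3} for parallel slices}
Let $\zeta_i=x^TB_ix'$. By symmetrization, it suffices to show that $\|\sum_i\delta_i\zeta_iB_i\|_{L^{2p}}\le C\sqrt{mn}$. Gaussian concentration shows that typically
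\begin{equation}\label{eq:cols}
\|x'\|\le2,\qquad\max_i\|U_ix'\|\le2K\sqrt n\quad(U=B,B^T),\qquad\max_i|\zeta_i|\le\log^2n .
\end{equation}
So we may delete each term for which $\|B_ix'\|$ or $|\zeta_i|$ exceeds these bounds. Conditionally on $x,x'$, the remaining sum has $v=\tO(\sqrt m)$, $R_0=\tO(R)$ and $\sigma^2\le m\max_U\|F_U(x)\|$, where
\[
F_U(x)=\E_B\Big[1_{\{\|Bx'\|\le2K\sqrt n\}}\min\{|x^TBx'|,\log^2n\}^2\;UU^T\Big].
\]
By \eqref{eq:free}, it remains to prove that $\|F_U(x)\|_{L^{2p}}\le Cn$.

We have $\E_xF_U\preceq C\,\E UU^T\preceq CnI$. The partial derivatives are $F_j=\E_B[\psi\,(Bx')_j\,UU^T]$, for a scalar $\psi$ with $|\psi|\le2\log^2n$. Since $\E(Bx')(Bx')^T\preceq4\|x'\|^2I$, Bessel's inequality gives, for unit $w$,
\[
\sum_j\|F_jw\|^2\le4\|x'\|^2\,\E_B\,\psi^2\|UU^Tw\|^2=\tO(R^2n)\|x'\|^2 .
\]
Thus the Gaussian matrix $\sum_jx''_jF_j$ has $\sigma=\tO(R)\|x'\|$. By \eqref{eq:MP} and \eqref{eq:bern}, $\|F_U-\E_xF_U\|_{L^{2p}}=\tO(R)\le n$, as required.

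\paragraph{Two Gram matrix bounds}
Let $H$ be the norm of the Gram matrix $(\langle U_i,U_l\rangle)_{i,l}$. Apply \eqref{eq:chernoff} to the quadratic forms $Y\mapsto\langle U_i,Y\rangle^2$, with $\mu_0=4m$. This gives $\Pr(H\ge2K^2n^2s)\le d^2n^{-s/2}$ for $s\ge1$. Hence $\|H\|_{L^{2p}}\le Cn^2$, and typically $H=\tO(n^2)$.

We claim that typically also
\begin{equation}\label{eq:Gamma}
\Gamma^2:=\sup_{\|Y\|_F=1}\sum_{i\ne l}\langle Y,U_iU_l^T\rangle^2=\tO(n^{4-2\gamma}).
\end{equation}
Using binary digits, cover the pairs $i\ne l$ by $O(\log m)$ sets of the form $J\times J^c$. Condition on $(U_i)_{i\in J}$, and assume the typical bounds on $H$ and \eqref{eq:UU} for this subfamily. The quadratic forms $Y\mapsto\sum_{i\in J}\langle YU_l,U_i\rangle^2$, for $l\notin J$, are independent and have norm $\tO(n^2R^2)$. The mean of each is at most $4\sum_{i\in J}\|Y^TU_i\|_F^2\le Cmn\|Y\|_F^2$. By \eqref{eq:chernoff}, their sum typically has norm $\tO(m^2n+n^2R^2)$. This proves \eqref{eq:Gamma}.

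\paragraph{Proof of \eqref{eq:S3} for crossed slices}
Let $M=\max_{U,V}\|m\cQ(xx'^T)\|_{L^{2p}}$. We must show that $M\le C\sqrt{mn}$. Put $w_i=V_ix'$, and let $W$ be the matrix with columns $w_i$. Let $g,g_1,\dots,g_m\in\CC^d$ be independent, with independent real and imaginary parts distributed as $x$. Define
\[
X_1=\sum_i\delta_i(U_ig)w_i^T,\qquad X_0=\sum_i\delta_i(U_ig_i)w_i^T .
\]
Symmetrization and Jensen's inequality give $M\le2\max_{U,V}\|X_1\|_{L^{2p}}$. We compare $X_1$ with $X_0$ conditionally on everything except $g$ and the $g_i$.

We have $\E_gX_1X_1^*=ZZ^T/n$, where $Z=\sum_i\delta_iU_i\otimes w_i^T$. Fix $x'$ with $\|x'\|\le2$, and delete the terms of $Z$ with $\|w_i\|>2K\sqrt n$, as \eqref{eq:cols} allows. The remaining sum has $\sigma^2\le Cmn^2$, $v^2\le Cmn$ and $R_0\le CR\sqrt n$. By \eqref{eq:free}, typically $\|\E_gX_1X_1^*\|\le Cmn$. Direct computation gives
\[
\|\E_gX_1^*X_1\|\le\frac{H\|W\|^2}n,\qquad\|\E_gX_0^*X_0\|\le Cn\|W\|^2,\qquad v(X_0)^2\le\frac{R^2\|W\|^2}n .
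\]
Also $\E_gX_0X_0^*=\frac1n\sum_i\|w_i\|^2U_iU_i^T$ typically has norm at most $Cmn$, by \eqref{eq:UU} and \eqref{eq:cols}. So we may take
\[
\sigma^2=Cn\,(m+\|W\|^2)(1+H/n^2)
\]
in Lemma \ref{lem:compare}. Since $v(X_0)\le Cn^{-\gamma}\sigma$, the conditional $L^{2p}$ norm of $X_0$ is at most $C\sigma$ by \eqref{eq:free}. The covariances of the two matrices differ by
\[
\cE(Y)=\frac1n\sum_{i\ne l}\delta_i\delta_l\,(w_i^TYw_l)\,U_iU_l^T,\qquad
\|\cE(Y)\|_F\le\frac{\Gamma\|W\|^2}n\|Y\|_F\le n^{-\gamma/2}\sigma^2\|Y\|_F .
\]
Lemma \ref{lem:compare} with $\lambda=n^{-\gamma/2}$ now bounds the conditional $L^{2p}$ norm of $X_1$ by $C\sigma$. Averaging, and using Cauchy--Schwarz with $\|H\|_{L^{2p}}\le Cn^2$, we get
\[
M^2\le Cn\big(m+\max_V\|WW^T\|_{L^{2p}}\big).
\]
Finally, taking $U=V$ in $\cQ$,
\[
WW^T=m\,\E_VVx'x'^TV^T+m\cQ(I/d)+m\cQ(x'x'^T-I/d).
\]
The first two terms have $L^{2p}$ norm at most $Cm$. By \eqref{eq:MP}, the third has $L^{2p}$ norm at most $\pi M$. Thus $M^2\le Cn(m+M)$, and so $M\le C\sqrt{mn}$. \hfill$\square$

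\subsection{Proof of Lemma \ref{lem:step}}
The vector $G$ is a linear combination of $x,h,\nu$. Its coefficients are smooth functions of $\mu$ and of the complex inner products of these vectors, and these functions do not depend on $n$. Hence the first and second derivatives of $G$ are bounded by $C$. Evaluating the coefficients at $\omega=0$ gives item 3, and item 1 follows by substitution.

For item 2 it suffices to compute the derivatives at $\omega=0$. Item 1 gives $\partial_xG=0$. For a power step, $G(x,h,0,0)=0$, so $\partial_hG=0$. For a gradient step, the derivative before alignment is $h\mapsto h-2\eta(h+\overline{x^*h}\,x)$. It multiplies vectors with $x^*h=0$ by $1-2\eta$, and real multiples of $x$ by $1-4\eta$. The remaining direction consists of the imaginary multiples of $x$, and alignment annihilates it. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:bilinear}}
Every real contraction is an average of orthogonal matrices. Hence $\E N(Px')^r\le\|P\|^r\,\E N(x')^r$ for every seminorm $N$, matrix $P$ and $r\ge1$. By this and \eqref{eq:MP}, the left side in the lemma is at most
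\[
\tfrac\pi2\,\E\Big[\|\D F(x)\|\,\|\cB(x',H(x))\|+\|\D H(x)\|\,\|\cB(F(x),x')\|\Big].
\]
Since $H$ is odd, $\E H=0$. The same two facts, applied for fixed $x'$, give $\|\cB(x',H(x))\|_{L^2}\le\frac\pi2\|\D H\|_{L^2}\|\cB(x',x'')\|_{L^2}$. The term with $F$ is symmetric, and Cauchy--Schwarz finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:traj}}
If $m>n^3$, apply \eqref{eq:bern} to the sample second-moment matrix of the vectorized $A_i$. It gives $[u,v]\le\frac\eps{10}\|u\|\|v\|$ for all $u,v$, with probability at least $1-1/n$. The lemma then follows from Lemma \ref{lem:step} and \eqref{eq:noise}. So assume $m\le n^3$. Put $\kappa=\gamma/4$, so that $\Lambda=n^{1-2\kappa}$.

\paragraph{The event for the matrices}
For each $i$, let $\tilde z_s$ be the reference sequence computed without the $i$th summand of $\Delta$. For $s\le T$ and $\tilde u,\tilde v\in\{x,\tilde z_s\}$, the matrix
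\[
\tilde\Sigma=\E_x\big[\tilde v\tilde u^*\,1_{\{\|\tilde u\|,\|\tilde v\|\le3\}}\big]
\]
is independent of $A_i$. Let $\xi_i^2$ be the sum of $|\tr(A_i\tilde\Sigma)|^2/\|\tilde\Sigma\|_F^2$ over these $4(T+1)$ matrices, with $0/0=0$. By \eqref{eq:M1}, $\E\xi_i^2\le8(T+1)$. With probability at least $1-n^{-\gamma/10}$, the conclusions of Lemma \ref{lem:static} therefore hold together with
\begin{equation}\label{eq:xi}
\frac1m\sum_i\xi_i^2\le n^{\kappa/2}.
\end{equation}
Fix such matrices. From now on only Gaussian vectors are random, and \eqref{eq:S3} gives $\E[x,x']^2\le C\eps^4$.

We use the following observation twice. Suppose that $u,v$ are random vectors with $\|\E uu^T\|,\|\E vv^T\|\le C/n$ and
\begin{equation}\label{eq:means}
|\E\,u^*A_iv|\le C(\eps^2+\xi_i/\sqrt n)\quad\text{for all }i.
\end{equation}
Then \eqref{eq:S2}, \eqref{eq:crude} and \eqref{eq:xi} give, for unit $u',v'$,
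\begin{equation}\label{eq:parmean}
|\E\Delta(u,v,u',v')|\le C\eps^2+C\sqrt{\Lambda/n}\;n^{\kappa/4}+C/n\le C\eps^2 .
\end{equation}
Since $\Delta$ is symmetric in its two pairs of slots, this bounds the means of parallel slices.

\paragraph{The induction}
With $u,v$ ranging over $\{x,z_s\}$, define
\[
\alpha_{i,s}=\max_u\max\{\|A_iu\|,\|A_i^*u\|\},\qquad\beta_{i,s}=\max_{u,v}|u^*A_iv|.
\]
Introduce the ratios
\[
\vartheta_{0,s}=\frac{\theta(x,z_s)}{\sqrt\eps},\qquad
\vartheta_{i,s}=\max\Big\{\frac{\alpha_{i,s}}{\sqrt{\eps m}},\ \frac{\beta_{i,s}}{n^{\kappa/2}\sqrt{m/n}}\Big\}\quad(1\le i\le m).
\]
Let $\Theta_{-1}=\eps^{-1}\max\{|\|x\|-1|,[x,x]\}$ and $\Theta_t=\max\{\Theta_{t-1},\max_{0\le i\le m}\vartheta_{i,t}\}$. These functions are even in $x$, and each $z_s$ is odd. We prove for $-1\le t\le T$ that
\begin{equation}\label{eq:IH}
\min\{\Theta_t,2\}\text{ is $L$-Lipschitz},\qquad\Pr(\Theta_t>1)\le(t+2)(m+1)\exp(-n^{\kappa/2}).
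\end{equation}
Here $L=C\eps^{-1}n^{(1-\kappa)/2}$, and no constant depends on $t$. Together with \eqref{eq:det} below, this implies the lemma.

By \eqref{eq:lip}, $\Theta_{-1}$ is locally $L$-Lipschitz wherever it is below $2$. Since it is continuous, the first claim holds for $t=-1$. Next, $\E\cB(x,x)=\cB(I)/d$. For crossed slices this has norm at most $\Lambda/d$. For parallel slices, \eqref{eq:parmean} applies because $|\tr A_i|/n\le\xi_i/\sqrt n$. Lemma \ref{lem:bilinear} now gives $\E[x,x]\le C\eps^2$, so $\E\Theta_{-1}\le\frac12$. Gaussian concentration gives the second claim for $t=-1$.

For the rest of the proof, assume \eqref{eq:IH} for some $t<T$.

\paragraph{Derivatives with respect to the signal}
Write $h_s=z_s-x$ and $\nu_s=\nu(x,z_s)$. On the open set $\{\Theta_t<2\}$, Lemma \ref{lem:step}, \eqref{eq:noise} and the chain rule give, successively for $s\le t$,
\[
\|h_{s+1}\|\le\bar q\|h_s\|+C\eps,\qquad\|\D h_{s+1}\|\le\bar q\|\D h_s\|+C\sqrt\eps .
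\]
Since $h_0=0$, on this set we have
\begin{equation}\label{eq:det}
\|h_s\|\le C\eps,\ \ \|\D h_s\|\le C\sqrt\eps\quad(s\le t+1),\qquad
\|\nu_s\|\le C\eps,\ \ \|\D\nu_s\|\le C\sqrt\eps\quad(s\le t).
\end{equation}

Let $\Omega=\{\Theta_t\le1\}$ and $\chi=\min\{1,(2-\Theta_t)_+\}$. For $u$ among $x,z_s,h_s,\nu_s$, put $\hat u=\chi u$. These are odd Lipschitz functions on $\RR^d$. They agree with $u$ on $\Omega$, and so do their derivatives almost everywhere on $\Omega$. By \eqref{eq:IH}, the complement of $\Omega$ contributes $O(n^{-10})$ to each expectation below, and we absorb such terms without comment. Hence $\|\D\hat u\|_{L^2}\le C$ and $\|\D\hat h_s\|_{L^2}\le C\sqrt\eps$. The Poincar\'e inequality gives
\begin{equation}\label{eq:cov}
\|\E\hat u\hat u^T\|\le C/n,\qquad\|\E\hat h_s\hat h_s^T\|\le C\eps/n .
\end{equation}
Using $\|A_i\|_F\le Kn$, and then the Poincar\'e inequality again, we get
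\begin{equation}\label{eq:var}
\E\|A_i\hat u\|^2+\E\|A_i^*\hat u\|^2\le Cn,\qquad\operatorname{Var}(\hat u^*A_i\hat v)\le C .
\end{equation}
By Lemma \ref{lem:bilinear}, every slice satisfies
\begin{equation}\label{eq:fluct}
\E\|\cB(\hat u,\hat v)-\E\cB(\hat u,\hat v)\|\le C\eps^2 .
\end{equation}
It remains to bound the means $\E\cB(\hat u,\hat v)$ for $u,v\in\{x,z_s\}$ and $s\le t+1$.

\paragraph{Means of parallel slices}
Fix $i$ and let $e_s=\|z_s-\tilde z_s\|$, so that $e_0=0$. We claim that on $\Omega$, for $s\le t$,
\begin{equation}\label{eq:loo}
e_{s+1}\le\bar q\,e_s+C\beta_{i,s}/\sqrt m,\qquad\text{and hence}\qquad e_{s+1}\le Cn^{(\kappa-1)/2}.
\end{equation}
Indeed, the second bound for $e_s$ implies $e_s\le\eps\Lambda^{-1/2}$ and $Re_s\le\sqrt n$. By \eqref{eq:shadow}, $\|\nu(x,z_s)-\nu(x,\tilde z_s)\|\le C\sqrt\eps\,e_s$. Moreover,
\[
\|A_i\tilde z_s\|,\ \|A_i^*\tilde z_s\|\le2\sqrt{\eps m},\qquad|\tilde z_s^*A_i\tilde z_s|\le\beta_{i,s}+3\sqrt{\eps m}\,e_s .
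\]
So deleting the $i$th summand changes $\nu(x,\tilde z_s)$ and $\mu$ by at most $C\beta_{i,s}/\sqrt m+C\eps e_s$. Lemma \ref{lem:step} now gives \eqref{eq:loo}.

Let $k_i$ be the maximum of $|\E\hat u^*A_i\hat v|$ over $s\le t+1$ and $u,v\in\{x,z_s\}$. By \eqref{eq:var}, $\|\beta_{i,s}1_\Omega\|_{L^2}\le C(1+k_i)$. By \eqref{eq:loo}, it follows that $\|e_s1_\Omega\|_{L^2}\le C(1+k_i)/\sqrt m$. Let $\tilde u,\tilde v,\tilde\Sigma$ correspond to $u,v$. On $\Omega$,
\[
|u^*A_iv-\tilde u^*A_i\tilde v|\le e_s\big(\|A_iv\|+\|A_i^*u\|+\sqrt n\big).
\]
Therefore
\[
|\E\hat u^*A_i\hat v|\le\xi_i\|\tilde\Sigma\|_F+C\sqrt{n/m}\,(1+k_i).
\]
On $\Omega$ we also have $\tilde v\tilde u^*=\tilde v\hat u^*+\hat v(\tilde u-u)^*+(\tilde v-v)(\tilde u-u)^*$. By \eqref{eq:cov} and Bessel's inequality, $\|\E F\hat u^*\|_F\le C\|F\|_{L^2}/\sqrt n$ for every random vector $F$. This bounds the means of the first two terms, and \eqref{eq:loo} bounds the third. Hence $\|\tilde\Sigma\|_F\le C/\sqrt n$.

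We conclude that $k_i\le C\xi_i/\sqrt n+C\eps^2(1+k_i)$. For small $\eps$ this gives \eqref{eq:means}. By \eqref{eq:parmean}, $\|\E\cB(\hat u,\hat v)\|\le C\eps^2$ for all parallel slices.

\paragraph{Means of crossed slices}
Let $M_s=d\,\E\hat h_sx^T$, so that $M_0=0$. In this paragraph, $O(\eps)$ denotes a matrix of spectral norm at most $C\eps$. By \eqref{eq:cov}, for $u,v\in\{x,z_s\}$ the matrix $d\,\E\hat u\hat v^T$ equals $I+O(\eps)$ plus one of $0$, $M_s$, $M_s^T$, $M_s+M_s^T$. Consequently, \eqref{eq:S1} shows that every crossed slice satisfies
\begin{equation}\label{eq:crossmean}
\E\cB(\hat u,\hat v)=\mathcal L(M_s)+O(\eps),
\end{equation}
where $\mathcal L$ is a linear map with
\begin{equation}\label{eq:L}
\|\mathcal L(Y)\|\le C\|Y\|,\qquad\|\mathcal L(Y)\|_F\le Cn^{-2\kappa}\|Y\|_F .
\end{equation}

Let $s\le t$. Multiply item 3 of Lemma \ref{lem:step} by $d\chi x^T$ and take expectations. The three terms with $|c_j|\le C\eps$ contribute $O(\eps)$, by \eqref{eq:cov} and Cauchy--Schwarz. Gaussian integration by parts gives $d\,\E\hat\nu_sx^T=\E\D\hat\nu_s$. On $\Omega$,
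\[
\D\nu_s=\partial_x\nu+\partial_z\nu+(\partial_z\nu)\D h_s .
\]
The last term is $O(\eps)$ by \eqref{eq:noise} and \eqref{eq:det}. The first two are sums of slices, whose means are given by the previous paragraph and \eqref{eq:crossmean}. Thus
\begin{equation}\label{eq:Mrec}
M_{s+1}=a_sM_s+\mathcal L_s(M_s)+O(\eps),
\end{equation}
where $|a_s|\le q$ and $\mathcal L_s$ satisfies \eqref{eq:L}.

A single $\mathcal L_s$ need not contract the spectral norm, but long products do. By \eqref{eq:L}, a product of $j$ such maps multiplies the spectral norm by at most
\[
\min\big\{C^j,\ \sqrt d\,(Cn^{-2\kappa})^j\big\}\le C'(\bar q-q)^j,\qquad C'=\big(C/(\bar q-q)\big)^{1/\kappa}.
\]
Here we use the first bound for $j\le1/\kappa$ and the second otherwise. By expanding, a product of $k$ maps $a_s+\mathcal L_s$ multiplies the spectral norm by at most $C'\bar q^{\,k}$. Now \eqref{eq:Mrec} gives $\|M_s\|\le C\eps$ for $s\le t+1$. By \eqref{eq:crossmean}, $\|\E\cB(\hat u,\hat v)\|\le C\eps$ for all crossed slices.

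\paragraph{Closing the induction}
The bounds on the means and \eqref{eq:fluct} give $\E\chi^2\theta(x,z_{t+1})\le C\eps$. By \eqref{eq:var}, \eqref{eq:means} and \eqref{eq:xi},
\[
\E\chi^2\alpha_{i,t+1}\le C\sqrt n,\qquad\E\chi^2\beta_{i,t+1}\le Cn^{\kappa/4}\sqrt{m/n}.
\]
So $\phi_i=\chi^2\min\{\vartheta_{i,t+1},2\}$ has mean at most $\frac12$ for each $0\le i\le m$.

On $\{\Theta_t<2\}$ we have $\|\D z_{t+1}\|\le2$. There, each $\vartheta_{i,t+1}$ is continuous, and it is locally $L$-Lipschitz wherever it is below $2$. For $i=0$ this follows from \eqref{eq:lip}. For $i\ge1$ it holds because $\alpha_{i,t+1}$ has local Lipschitz constant $CR$, and $\beta_{i,t+1}$ has local Lipschitz constant $C\sqrt{\eps m}$ wherever $\alpha_{i,t+1}<2\sqrt{\eps m}$.

The function $\min\{\Theta_{t+1},2\}$ lies between $\min\{\Theta_t,2\}$ and $2$, so it is also continuous at the boundary of $\{\Theta_t<2\}$. It is therefore $L$-Lipschitz on $\RR^d$. Likewise each $\phi_i$ is $5L$-Lipschitz, and Gaussian concentration gives
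\[
\Pr(\phi_i>1)\le\exp\big(-d/(200L^2)\big)\le\exp(-n^{\kappa/2}).
\]
If $x\in\Omega$ and $\Theta_{t+1}>1$, then some $\phi_i$ exceeds $1$. A union bound proves \eqref{eq:IH} for $t+1$. \hfill$\square$

\end{document}
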